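# Bandwidth-Free Modal Regression: Near-Optimal Error Bounds at Every Level and Exact Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the estimation of a conditional mode function in a hypothesis space whose empirical entropy is at most of order $\varepsilon^{-p}$. For $p<2$ and twice differentiable, strongly $s$-concave noise densities, Feng, Fan and Suykens proved the rate $n^{-4/(10+3p)}$ for the squared $L^2$ error. We construct an estimator that has no bandwidth, and we bound the whole distribution of its error. The bound holds for every $p>0$ and requires only that the conditional noise densities be bounded and unimodal. For a peak of unknown order $\nu$, it gives the rate $n^{-1/(2\nu+1+p)}$, without logarithmic factors, in every $L^q$ norm with $q<2\nu+1+p$. A refined estimator satisfies an oracle inequality over all bandwidths. It adapts to unknown smoothness of the noise, and it attains the rate of Gaussian mean regression when the noise happens to be symmetric. All these rates are minimax optimal for every hypothesis space whose entropy has exact order $\varepsilon^{-p}$.

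## 1. Introduction

Let $X$ take values in a compact set $\mathcal X\subset\mathbb R^d$ with law $\rho_{\mathcal X}$. We observe $n$ independent copies $(x_i,y_i)$ of a pair $(X,Y)$ that obeys
$$Y=f^\star(X)+\epsilon .$$
The meaning of $f^\star$ depends on how the noise is centered. Here the conditional density of $\epsilon$ peaks at zero, so $f^\star$ is the conditional mode. The noise may be skewed or heavy-tailed, and its shape may vary arbitrarily with $X$.

### 1.1 Modal Regression over a Hypothesis Space

Feng, Fan and Suykens (2020), abbreviated FFS below, estimate $f^\star$ by the function $f_{\mathbf z,\sigma}\in\mathcal H$ that maximizes a kernel estimate, with bandwidth $\sigma$, of the residual density at zero. They assume that $f^\star\in\mathcal H$ and that the $\ell^2$-empirical entropy of $\mathcal H$ is $O(\varepsilon^{-p})$ with $p<2$. They also assume that the noise densities have bounded continuous second derivatives, are strongly $s$-concave, and are bounded below near the mode. For $\sigma\asymp n^{-2/(10+3p)}$, their main theorem states that with probability at least $1-\delta$,
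$$\|f_{\mathbf z,\sigma}-f^\star\|_{L^2(\rho_{\mathcal X})}^2\lesssim n^{-4/(10+3p)}\log(1/\delta).\tag{1.1}$$

### 1.2 Historical Notes

Without covariates, the optimal rates for estimating a mode are known. The rate is $n^{-1/5}$ for a quadratic peak (Donoho and Liu, 1991) and $n^{-1/(2\nu+1)}$ for a peak of order $\nu$ (Arias-Castro et al., 2022). For a $\beta$-smooth density it is $n^{-(\beta-1)/(2\beta+1)}$ (Tsybakov, 1990). Klemelä (2005) and Arias-Castro et al. (2022) give adaptive estimators. Dümbgen and Walther (2008) use multiscale tests to locate increases and decreases of a density, and Paul and Kuchibhotla (2025) construct finite-sample confidence sets for the mode.

With covariates, local methods smooth in both variables and assume regularity of the density in both (Chen et al., 2016; Yao and Xiang, 2016). The global approach goes back to Lee (1989) for linear models. Its learning theory has been extended to regularized schemes (Wang et al., 2017) and to Markov observations (Gong et al., 2022). For certain noise laws known to be symmetric, a fixed bandwidth gives the squared error $n^{-2/(2+p)}$; see Feng et al. (2015) and Section 4 of FFS. We know of no published improvement of (1.1) under the general hypotheses of FFS.

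We borrow several ideas. Estimation by pairwise tests is due to Le Cam (1973) and Birgé (1983), and our min–max form is close in spirit to that of Baraud et al. (2017). Lemma 2 is a variant of the entropy bounds of Rudelson and Vershynin (2006). We prove it by their method, which builds on Alon et al. (1997) and Mendelson and Vershynin (2003). Covers that tolerate a fraction of exceptional points also appear in Alon et al. (2026). The selection rule in Section 3.5 follows Lepski (1990), and the passage from global to local packings in Section 4 follows Yang and Barron (1999).

### 1.3 Objectives and Contributions

We ask which assumptions behind (1.1) are needed, what the best possible accuracy is, and whether it can be reached without knowing the shape of the noise. Our answers are as follows.

- **A bound at every error level.** Theorem 8 bounds $\rho_{\mathcal X}(|\hat f-f^\star|>t)$ at all levels $t$ simultaneously. It covers all $p>0$ and all bounded unimodal noise densities. The estimator $\hat f$ uses only the data, $\mathcal H$ and $p$.
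- **Rates in strong norms.** For a peak of order $\nu$, Theorem 9 gives $\|\hat f-f^\star\|_{L^q}\lesssim n^{-1/(2\nu+1+p)}$ for all $q<2\nu+1+p$. The hypotheses of FFS are a special case with $\nu=2$. There the exponent in (1.1) improves to $4/(10+2p)$, and $L^2$ is replaced by any $L^q$ with $q<5+p$.
- **Faster rates when the noise allows them.** Theorem 10 is an oracle inequality over bandwidths. It gives the squared error $n^{-2/(2+p+3/(\beta-1))}$ for $\beta$-smooth noise and $n^{-2/(2+p)}$ for symmetric noise. Neither property has to be known in advance.
- **Optimality for each hypothesis space.** Theorem 13 gives matching lower bounds for every $\mathcal H$ whose entropy has exact order $\varepsilon^{-p}$. No convexity or other structure is required.

### 1.4 Structure of This Paper

Section 2 states the assumptions and constructs the estimator. Section 3 proves the upper bounds, Section 4 proves the lower bounds, and Section 5 concludes. Table 1 lists the notation.

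The letters $c,C$ denote positive constants that may change from line to line. Like the constants hidden in $\lesssim$, they depend only on the constants and exponents in the stated hypotheses. They never depend on $n,\delta,t,\sigma,\alpha$ or $\lambda$.

| notation | meaning |
|---|---|
| $\pi_x$ | density of $\epsilon$ given $X=x$ |
| $\rho_n$ | empirical measure of $x_1,\dots,x_n$ |
| $\Vert\cdot\Vert_q$ | norm of $L^q(\rho_{\mathcal X})$ |
| dyadic number | one of $1,\frac12,\frac14,\dots$ |
| $L$ | $\log(e/\delta)$, where $0<\delta<1$ |
| $m$ | $3p+2$ |
| $\ell(z)$ | $\max\{1,\log(e/z)\}$ |
| $\Psi(z)$ | $z\,\ell(z)^m$ |

*Table 1: Notation.*

## 2. A Testing Framework for Modal Regression

### 2.1 Formulating the Problem

As in FFS, $\mathcal H$ is a compact subset of $C(\mathcal X)$ that contains $f^\star$. We rescale $Y$ so that $\|f\|_\infty\le1/2$ for all $f\in\mathcal H$. For a finite sequence $\mathbf x$ in $\mathcal X$, let $d_{2,\mathbf x}$ be the $L^2$ distance for its empirical measure, and let $\mathcal N_{2,\mathbf x}$ be the corresponding covering number.

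**Assumption 1.** There are $A,p>0$ such that $\log\mathcal N_{2,\mathbf x}(\mathcal H,\varepsilon)\le A\varepsilon^{-p}$ for all $\mathbf x$ and all $\varepsilon>0$.

**Assumption 2.** Each $\pi_x$ is nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$, and $\sup_x\pi_x(0)\le B<\infty$.

The difficulty of the problem is measured by the *drop function*
$$\Delta(u)=\inf_{x\in\mathcal X}\ \min_\pm\ \{\pi_x(\pm u)-\pi_x(\pm2u)\},\qquad u>0 .$$
Our general bound places no condition on $\Delta$. To read off rates we use two conditions.

- **(P$_\nu$)** For some $c,u_0>0$, we have $\Delta(u)\ge cu^\nu$ for $0<u\le u_0$. Here $\nu>0$.
- **(Q)** For some $c>0$, we have $\pi_x(\pm u)-\pi_x(\pm v)\ge c(v^2-u^2)$ for all $x$ and all $0\le u\le v\le1$.

Condition (Q) implies (P$_2$). Student and two-piece normal densities satisfy (Q), and asymmetric Laplace densities satisfy (P$_1$).

The next result shows that the setting of FFS is covered. Its hypothesis is their Assumption 3, with a modulus of strong concavity that does not depend on $x$, as their proof also requires.

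**Proposition 1.** *Suppose that the $\pi_x$ are strongly $s$-concave, uniformly in $x$, and have mode zero. Suppose also that $0<c_0\le\pi_x\le c_3$ on $[-1,1]$. Then Assumption 2 and (Q) hold.*

**Proof.** An $s$-concave density is quasi-concave, which gives Assumption 2. Let $G(z)$ be $z^s$, $\log z$ or $-z^s$ according as $s>0$, $s=0$ or $s<0$. For some $c>0$, the function $G(\pi_x(u))+cu^2$ is concave on $[-1,1]$ and has zero as a supergradient at the origin. It is therefore nonincreasing away from the origin, so
$$G(\pi_x(\pm u))-G(\pi_x(\pm v))\ge c(v^2-u^2).$$
Since $G$ is increasing and Lipschitz on $[c_0,c_3]$, (Q) follows. ∎

### 2.2 Quantizing the Hypothesis Space

Our tests count responses in short windows. Small oscillations of a hypothesis can change such counts substantially. We therefore replace $\mathcal H$, at each resolution $t$, by a uniformly close class that has small entropy in the Hamming distance.

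Let $\mu$ be a probability measure on $\mathcal X$ and let $t,\alpha\in(0,1]$. A set $F\subset\mathcal H$ is *$(t,\alpha)$-separated* if $\mu(|f-g|>t)\ge\alpha$ for all distinct $f,g\in F$. A maximal such set is called a *$(t,\alpha)$-net*. By maximality, each $f\in\mathcal H$ has a *representative* $g$ in the net with $\mu(|f-g|>t)<\alpha$.

**Lemma 2.** *Under Assumption 1, for every $\mu$, every $(t,\alpha)$-separated set $F$ satisfies*
$$\log|F|\le Ct^{-p}\ell(\alpha)^{p+1}.$$

**Proof.** It suffices to treat finite $F$ with $|F|\ge3$.

*Step 1: reduction to finitely many points.* Draw $J=\lceil16\alpha^{-1}\log|F|\rceil$ points from $\mu$. By Chernoff's bound, a given pair in $F$ differs by more than $t$ at fewer than $\alpha J/2$ of them with probability at most $e^{-\alpha J/8}\le|F|^{-2}$. Fix a sequence $\mathbf x$ on which this happens for no pair. Put
$$R=\lceil\log_2(16/\alpha)\rceil,\qquad\gamma=\frac t{2R+2},\qquad D=\lceil8A(4/\gamma)^p\rceil .$$
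Some $d_{2,\mathbf x}$-ball of radius $\gamma$, with center $f_0$ say, contains at least $e^{-D}|F|$ elements of $F$. Let $G_0\subset\mathbb R^J$ consist of the vectors $((f-f_0)(x_i)/\gamma)_{i\le J}$ of these elements. Each $g\in G_0$ satisfies $\sum_i|g_i|\le J$. Distinct elements of $G_0$ differ by more than $2R+2$ in at least $\alpha J/2$ coordinates.

*Step 2: many pairs are shattered.* Let $I\subset\{1,\dots,J\}$ and $h\in\mathbb Z^I$. Say that $G\subset G_0$ *shatters* $(I,h)$ if for each $I'\subset I$ some $g\in G$ has $g_i\ge h_i+1$ on $I'$ and $g_i\le h_i$ on $I\setminus I'$. Let $\Sigma(G)$ be the number of shattered pairs, including the empty pair. We show by induction that $\Sigma(G)\ge|G|^{1/2}$. This is clear for $|G|=1$.

Let $|G|\ge2$, and draw $g,g'$ independently and uniformly from $G$. Some coordinate $i$ has $\mathbb P(|g_i-g_i'|>2R+2)\ge\alpha/4$. If $a$ is a median of $g_i$, then $\mathbb P(|g_i-a|>R+1)\ge\alpha/8$. The two tails are treated symmetrically, so assume that $\mathbb P(g_i>a+R+1)\ge\alpha/16$.

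Write $P_k=\mathbb P(g_i>k)$. Then $P_{\lceil a\rceil}\le1/2$ and $P_{\lceil a\rceil+R}\ge2^{-R}$. Hence some integer $k$ satisfies $0<P_k\le1/2$ and $P_{k+1}\ge P_k/2$. The sets $G_-=\{g\in G:g_i\le k\}$ and $G_+=\{g\in G:g_i>k+1\}$ are nonempty and disjoint, and
$$|G_-|^{1/2}+|G_+|^{1/2}\ge\big(\sqrt{1-P_k}+\sqrt{P_k/2}\big)|G|^{1/2}\ge|G|^{1/2}.$$

A pair shattered by both $G_-$ and $G_+$ cannot involve coordinate $i$. Adding $i$ to it with $h_i=k$ gives a pair that is shattered by $G$ but by neither subset. Thus $\Sigma(G)\ge\Sigma(G_-)+\Sigma(G_+)$, which completes the induction.

*Step 3: few pairs can be shattered.* Suppose that $G_0$ shatters $(I,h)$ with $I\neq\emptyset$. By the Varshamov–Gilbert bound, $\mathcal H$ contains at least $e^{|I|/8}$ functions at mutual distance greater than $\gamma/2$ on the points $(x_i)_{i\in I}$. Assumption 1 gives $|I|\le D$. The choice $I'=\{i:h_i\ge0\}$ gives $\sum_{i\in I}|h_i|\le J$.

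If $D>J$, then $\log|F|\le D$. Otherwise put $\eta=D/J$, and give each pair the weight $\eta^{2|I|}e^{-\eta\sum|h_i|}$. The total weight of all pairs is at most $(1+3\eta)^J\le e^{3D}$, and each shattered pair has weight at least $\eta^{2D}e^{-D}$. Therefore
$$e^{-D}|F|\le\Sigma(G_0)^2\le e^{8D}(J/D)^{4D}.$$
So $y=D^{-1}\log|F|$ satisfies $y\le9+4\log(17y/\alpha)$, which forces $y\le C\ell(\alpha)$. In both cases the lemma follows from $D\le Ct^{-p}\ell(\alpha)^p$. ∎

**Lemma 3 (Quantization).** *Suppose that Assumption 1 holds. Fix $x_1,\dots,x_n$ and $t\in(0,1]$, and let $K=\lceil\log_2n\rceil$. One can attach to each $f\in\mathcal H$ vectors $v^0,\dots,v^K\in[-\frac12,\frac12]^n$ with the following properties.*

1. *The vector $Q_tf:=v^K$ satisfies $|(Q_tf)_i-f(x_i)|\le0.9\,t$ for every $i$.*
2. *The vectors $v^k$ and $v^{k-1}$ differ in at most $3n2^{-k}$ coordinates.*
3. *As $f$ varies, $(v^0,\dots,v^k)$ takes at most $\exp(Ct^{-p}(k+1)^m)$ values.*

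**Proof.** Put $t_k=t/(4(k+1)^2)$ and $\tau_k=2(t_0+\dots+t_{k-1})+t_k$. For each $k$, fix a $(t_k,2^{-k})$-net for $\rho_n$, and let $f_k$ represent $f$ in it. Set $v^0_i=f_0(x_i)$ and
$$v_i^k=\begin{cases}v_i^{k-1}&\text{if }|v_i^{k-1}-f_k(x_i)|\le\tau_k,\\ f_k(x_i)&\text{otherwise.}\end{cases}$$
Then $|v_i^k-f_k(x_i)|\le\tau_k$ for all $i$ and $k$.

Call $i$ *bad at stage $k$* if $|f(x_i)-f_k(x_i)|>t_k$. Fewer than $n2^{-k}$ indices are bad at stage $k$, so none is bad at stage $K$. The final error is therefore at most $\tau_K+t_K\le\pi^2t/12<0.9\,t$. This proves property 1.

If $i$ is bad at neither of the stages $k-1$ and $k$, then $|v_i^{k-1}-f_k(x_i)|\le\tau_{k-1}+t_{k-1}+t_k=\tau_k$. So coordinate $i$ does not change, which proves property 2.

Finally, $(v^0,\dots,v^k)$ is determined by $(f_0,\dots,f_k)$. By Lemma 2, the $j$-th net has log-cardinality at most $Ct^{-p}(j+1)^{3p+1}$. Summing over $j\le k$ proves property 3. ∎

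### 2.3 Learning for Modal Regression via Multiscale Tests

Fix a finite set $\mathcal H_n\subset\mathcal H$ that is $1/(10n)$-dense in the supremum norm. Let $f^\circ\in\mathcal H_n$ be an element nearest to $f^\star$. In Sections 2.3 and 3, nets and quantizations are formed within $\mathcal H_n$ by a fixed rule, so all quantities are measurable. For $t\ge1/n$, Lemma 3 gives
$$|(Q_tf^\circ)_i-f^\star(x_i)|\le t\quad\text{for all }i.\tag{2.1}$$

A *test* $\theta=(t,\sigma,w)$ consists of a resolution $t$, a width $\sigma$ and a window $w$. We use two families of tests.

- **Narrow tests:** $t=\sigma\in[1/n,1]$ is dyadic, and $w=\mathbf 1_{[t,2t]}-\mathbf 1_{[7t,8t]}$.
- **Wide tests:** $1/n\le t\le\sigma\le1/2$ are dyadic, and $w(u)=\kappa((4t-u)/\sigma)$. Here $\kappa$ is a fixed odd measurable function with $|\kappa|\le\mathbf 1_{[-1,1]}$.

Wide tests are needed only for the refined estimator of Section 3.5. In both families $|w|\le1$, and $w$ vanishes outside a set of length $2\sigma$.

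The evidence that a response $y$ gives against a value $a$ and for a value $a'$ is
$$\chi_\theta(a,a',y)=\mathbf 1\{|a-a'|>9t\}\;w\big(\operatorname{sgn}(a-a')(y-a')\big).$$
For $f,g\in\mathcal H_n$, define
$$T_\theta(f,g)=\sum_{i=1}^n\chi_\theta\big((Q_tf)_i,(Q_tg)_i,y_i\big),\qquad N_t(f,g)=\#\{i:|(Q_tf)_i-(Q_tg)_i|>9t\}.$$
Set $\Gamma_\theta(0,\lambda)=0$ and, for $N\ge1$,
$$\Gamma_\theta(N,\lambda)=\sqrt{\lambda N\sigma H}+\lambda H\ell(\sigma)^{m+1},\qquad\text{where } H=t^{-p}\ell(N/n)^m.\tag{2.2}$$
We say that $f$ *passes $\theta$ at level $\lambda$* if $T_\theta(f,g)\le\Gamma_\theta(N_t(f,g),\lambda)$ for all $g\in\mathcal H_n$.

**Definition (Multiscale Modal Regression Estimator).** Let $\Lambda(f)$ be the least $\lambda\ge0$ at which $f$ passes all narrow tests. The estimator is
$$\hat f\in\arg\min_{f\in\mathcal H_n}\Lambda(f).$$

The analysis uses two properties of a test. In both, $x\in\mathcal X$ and $a,a'\in[-\frac12,\frac12]$ are arbitrary, subject to $|a-a'|>9t$.

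- The test is *valid* if $\mathbb E[\chi_\theta(a,a',Y)\mid X=x]\le0$ whenever $|a-f^\star(x)|\le t$.
- The test has *gain* $\omega$ if $\mathbb E[\chi_\theta(a,a',Y)\mid X=x]\ge\sigma\omega$ whenever $|a'-f^\star(x)|\le t$.

A test with gain $\omega$ also has every smaller gain.

**Lemma 4.** *Under Assumption 2, the narrow test of resolution $t$ is valid and has gain $\Delta(3t)$.*

**Proof.** By symmetry, let $a>a'+9t$. The expectation is the conditional probability of $a'+[t,2t]$ minus that of $a'+[7t,8t]$.

If $|a-f^\star(x)|\le t$, both intervals lie to the left of the mode, and the second is closer to it. The difference is then nonpositive.

If $|a'-f^\star(x)|\le t$, the intervals lie in $f^\star(x)+[0,3t]$ and $f^\star(x)+[6t,9t]$ respectively. The difference is then at least $t(\pi_x(3t)-\pi_x(6t))$. ∎

## 3. A Learning Theory of Multiscale Modal Regression

### 3.1 Three Building Blocks

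Assumptions 1 and 2 hold throughout this section. The analysis has three parts.

1. Every statistic that involves $f^\circ$ is close to its conditional mean.
2. A hypothesis that is rarely far from $f^\star$ on the sample is rarely far from it under $\rho_{\mathcal X}$.
3. A hypothesis that passes a test with positive gain is rarely far from $f^\star$ on the sample.

### 3.2 Towards a Uniform Deviation Bound

Let $\bar T_\theta$ denote the expectation of $T_\theta$ given $x_1,\dots,x_n$.

**Lemma 5.** *There is $C_0=C_0(A,B,p)\ge1$ such that the following holds with probability at least $1-\delta/2$. For all narrow and wide tests $\theta$ and all $g\in\mathcal H_n$,*
$$\max\big\{|(T_\theta-\bar T_\theta)(f^\circ,g)|,\ |(T_\theta-\bar T_\theta)(g,f^\circ)|\big\}\le\Gamma_\theta\big(N_t(f^\circ,g),C_0L\big).$$

**Proof.** Condition on the inputs and put $u=Q_tf^\circ$. For a vector $v$, let $Z(v)$ be the centered version of either $\sum_i\chi_\theta(u_i,v_i,y_i)$ or $\sum_i\chi_\theta(v_i,u_i,y_i)$. The summands are independent, bounded by one, and have second moments at most $2B\sigma$. Only $N(v)=\#\{i:|u_i-v_i|>9t\}$ of them can be nonzero.

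Let $v^0,\dots,v^K$ be the vectors that Lemma 3 attaches to $g$, and put $z_k=C_1Lt^{-p}(k+1)^m$. By Bernstein's inequality, each of the bounds
$$|Z(v^k)|\le C\big(\sqrt{N(v^k)\sigma z_k}+z_k\big),\tag{3.1}$$
$$|Z(v^k)-Z(v^{k-1})|\le C\big(\sqrt{n2^{-k}\sigma z_k}+\min\{z_k,n2^{-k}\}\big)\tag{3.2}$$
fails with probability at most $2e^{-z_k}$. The minimum in (3.2) is justified because the increment has at most $3n2^{-k}$ nonzero terms, each bounded by four.

There are at most $2+\log_2(1/t)$ tests of resolution $t$. By property 3 of Lemma 3, the total failure probability is at most
$$\sum_{t\text{ dyadic}}\ \sum_{k\ge0}8\big(2+\log_2(1/t)\big)\exp\big(Ct^{-p}(k+1)^m-z_k\big).$$
This is at most $\delta/2$ when $C_1$ is large enough.

Suppose now that all the bounds hold. Let $N=N(v^K)$, which we may assume to be positive, and let $k_0=\lceil\log_2(n/N)\rceil\le K$. The vectors $v^{k_0}$ and $v^K$ differ in at most $3n2^{-k_0}\le3N$ coordinates, so $N(v^{k_0})\le4N$. For $k=k_0+j$ and $H$ as in (2.2), we have
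$$n2^{-k}\le N2^{-j},\qquad z_k\le CLH(j+1)^m.$$

Apply (3.1) at $k_0$ and (3.2) at each $k>k_0$. The square-root terms sum to at most $C\sqrt{LN\sigma H}$. For $j\le2\log_2(1/\sigma)$, bound the remaining term by $z_k$. These terms sum to at most $CLH\ell(\sigma)^{m+1}$. For larger $j$ we have $2^{-j}\le\sigma2^{-j/2}$, and hence
$$\min\{z_k,n2^{-k}\}\le\sqrt{N\sigma2^{-j/2}z_k}.$$
These terms again sum to at most $C\sqrt{LN\sigma H}$. Thus $|Z(v^K)|\le\Gamma_\theta(N,C_0L)$ for a suitable $C_0$. ∎

The chain in this proof is indexed by the number of exceptional points and converges for every $p$. This is why the restriction $p<2$ disappears.

### 3.3 Towards Out-of-Sample Error Bounds

**Lemma 6.** *For a large enough constant $C$, the following holds with probability at least $1-\delta/2$. For all $f\in\mathcal H_n$ and all dyadic $t,\alpha$ with $n\alpha\ge CLt^{-p}\ell(\alpha)^m$,*
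$$\rho_n(|f-f^\star|>11t)\le\alpha/16\quad\Longrightarrow\quad\rho_{\mathcal X}(|f-f^\star|>13t)\le\alpha .$$

**Proof.** We use the classical double-sample argument. Fix $t$ and $\alpha$, and let $\rho_n'$ be the empirical measure of an independent sample $x_1',\dots,x_n'$. Since $n\alpha\ge8$, Chebyshev's inequality shows that the implication fails with probability at most $2\mathbb P(E)$. Here $E$ is the event that some $f\in\mathcal H_n$ satisfies
$$\rho_n(|f-f^\star|>11t)\le\alpha/16\quad\text{and}\quad\rho_n'(|f-f^\star|>13t)\ge\alpha/2 .$$

Condition on the unordered pairs $\{x_i,x_i'\}$, and take a $(t,\alpha/32)$-net for $(\rho_n+\rho_n')/2$. On $E$, let $g$ represent $f$ in this net, and put $U=\{|g-f^\star|>12t\}$. The counts $M=n\rho_n(U)$ and $M'=n\rho_n'(U)$ satisfy $M\le n\alpha/8$ and $M'\ge7n\alpha/16$. In particular,
$$M'-M\ge(M+M')/2,\qquad M+M'\ge7n\alpha/16 .$$

For fixed $g$, the sum $M+M'$ is unchanged by swaps within the pairs. Hoeffding's inequality for the random swaps bounds the probability of the last display by $e^{-7n\alpha/128}$. By Lemma 2,
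$$2\mathbb P(E)\le2\exp\big(C't^{-p}\ell(\alpha)^{p+1}-7n\alpha/128\big).$$
If $C$ is large enough, these bounds sum over the admissible $t$ and $\alpha$ to at most $\delta/2$. ∎

### 3.4 Towards the Convergence Rates at Every Error Level

Let $\Omega$ be the event on which the conclusions of Lemmas 5 and 6 hold. Then $\mathbb P(\Omega)\ge1-\delta$.

**Proposition 7.** *On $\Omega$, the following holds for every test $\theta=(t,\sigma,w)$ and every $\lambda\ge C_0L$.*

1. *If $\theta$ is valid, then $f^\circ$ passes it at level $\lambda$.*
2. *If $\theta$ has gain $\omega\in(0,\ell(\sigma)^{-m-1}]$ and $f\in\mathcal H_n$ passes it at level $\lambda$, then*
$$\rho_{\mathcal X}(|f-f^\star|>13t)\le C\,\Psi\Big(\frac\lambda{n\sigma\omega^2t^p}\Big).$$

**Proof.** For a valid test, (2.1) gives $\bar T_\theta(f^\circ,g)\le0$ for all $g$. Lemma 5 then proves part 1.

For part 2, put $N=N_t(f,f^\circ)$ and $z=\lambda/(n\sigma\omega^2t^p)$. By (2.1), Lemma 5 and the fact that $f$ passes,
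$$N\sigma\omega\le\bar T_\theta(f,f^\circ)\le2\Gamma_\theta(N,\lambda).$$
If $N\ge1$, one of the two terms in (2.2) is at least $N\sigma\omega/4$. Since $\omega\ell(\sigma)^{m+1}\le1$, either case gives $N\sigma\omega^2\le16\lambda H$. That is,
$$N/n\le16z\,\ell(N/n)^m.\tag{3.3}$$

Let $C_2$ be a large constant, and let $\alpha$ be the power of two in $[C_2\Psi(z),2C_2\Psi(z))$. We may assume that $\alpha\le1$. Since $\alpha\ge z$, we have $\alpha\ge C_2z\ell(\alpha)^m$.

If $N/n>\alpha/16$, then (3.3) and $\ell(\alpha/16)\le4\ell(\alpha)$ give $\alpha<4^{m+4}z\ell(\alpha)^m$. This is impossible for large $C_2$. Hence, by Lemma 3 and (2.1),
$$\rho_n(|f-f^\star|>11t)\le N/n\le\alpha/16 .$$
Moreover $\sigma\omega^2\le1$, so $n\alpha\ge C_2Lt^{-p}\ell(\alpha)^m$. Lemma 6 completes the proof. ∎

We can now state the main result.

**Theorem 8.** *Suppose that Assumptions 1 and 2 hold, with any $p>0$. Put $\omega(t)=\min\{\Delta(3t),\ell(t)^{-m-1}\}$. With probability at least $1-\delta$, simultaneously for all dyadic $t$ with $\omega(t)>0$,*
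$$\rho_{\mathcal X}\big(|\hat f-f^\star|>13t\big)\le C\,\Psi\Big(\frac{\log(e/\delta)}{n\,t^{1+p}\,\omega(t)^2}\Big).$$
*The constant $C$ depends only on $A$, $B$ and $p$.*

**Proof.** On $\Omega$, Lemma 4 and part 1 of Proposition 7 give $\Lambda(\hat f)\le\Lambda(f^\circ)\le C_0L$. So $\hat f$ passes every narrow test at level $C_0L$. For $t\ge1/n$, apply part 2 of Proposition 7 with gain $\omega(t)$. For $t<1/n$, the argument of $\Psi$ exceeds one and the bound is trivial. ∎

**Theorem 9.** *Suppose that Assumptions 1 and 2 and condition (P$_\nu$) hold, and let $r=2\nu+1$. With probability at least $1-\delta$,*
$$\rho_{\mathcal X}(|\hat f-f^\star|>t)\lesssim\Psi\Big(\frac{\log(e/\delta)}{n\,t^{r+p}}\Big)\quad\text{for all }t\in(0,1],\tag{3.4}$$
*and*
$$\|\hat f-f^\star\|_q\lesssim\Big(\frac{\log(e/\delta)}n\Big)^{1/(r+p)}\quad\text{for each }0<q<r+p.\tag{3.5}$$
*In particular, under the hypotheses of (1.1), both bounds hold with $r=5$.*

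**Proof.** We have $\omega(t')\gtrsim(t')^\nu$ when $t'\le\min\{1,u_0/3\}$. Given $t\le1$, apply Theorem 8 at the largest dyadic $t'\le\min\{t/13,u_0/3\}$. Then $t'\gtrsim t$. Since $z\lesssim z'$ implies $\Psi(z)\lesssim\Psi(z')$, this proves (3.4).

Put $\varepsilon=(L/n)^{1/(r+p)}$ and choose $q<q'<r+p$. For each $\eta\in(0,1)$ we have $\min\{1,\Psi(z)\}\lesssim z^\eta$. As $|\hat f-f^\star|\le1$, (3.4) gives
$$\rho_{\mathcal X}(|\hat f-f^\star|>t)\lesssim\min\{1,(\varepsilon/t)^{q'}\}\quad\text{for all }t>0 .$$
Integrating against $qt^{q-1}\,\mathrm dt$ proves (3.5). The last assertion follows from Proposition 1. ∎

The estimator $\hat f$ does not depend on $\delta$, so the rate in (3.5) also holds in expectation.

### 3.5 Towards Adaptation to Smoothness and Symmetry

For smooth or symmetric noise, windows much wider than $t$ can still locate the mode to within $t$. Define
$$S_\sigma(s\mid x)=\sigma^{-2}\,\mathbb E\big[\kappa((s-\epsilon)/\sigma)\mid X=x\big].$$
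For the *sign window* $\kappa=\operatorname{sgn}\cdot\mathbf 1_{[-1,1]}$, the function $-S_\sigma$ is the derivative of $\pi_x$ after smoothing with the triangular kernel of bandwidth $\sigma$.

**Definition (Bias Function).** A nondecreasing function $b:(0,\frac12]\to[0,\infty)$ is a *bias function* with constant $c_1>0$ if, for all $x$ and $\sigma$,
$$\operatorname{sgn}(s)\,S_\sigma(s\mid x)\ge c_1|s|\quad\text{whenever }b(\sigma)\le|s|\le1 .$$

The refined estimator does not use $b$ or $c_1$. Fix $\lambda\ge1$ and put
$$V(\sigma)=\Big(\frac\lambda{n\sigma^3}\Big)^{1/(2+p)}.$$
For dyadic $\sigma\le1/2$, let $\mathcal C_\sigma$ be the set of $f\in\mathcal H_n$ that pass the following tests at level $\lambda$:

- all narrow tests;
- all wide tests of width $\sigma'\le\sigma$ and resolution $t\ge V(\sigma')$.

These sets shrink as $\sigma$ grows. Take the largest $\sigma$ for which $\mathcal C_\sigma$ is nonempty, and let $\tilde f$ be an element of that set. If all the sets are empty, let $\tilde f=\hat f$.

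**Theorem 10.** *Suppose that Assumptions 1 and 2 hold and that $\lambda\ge C_0\log(e/\delta)$. Then Theorems 8 and 9 hold for $\tilde f$, with $\lambda$ in place of $\log(e/\delta)$. Suppose in addition that (Q) holds and that $b$ is a bias function. Then, with probability at least $1-\delta$,*
$$\|\tilde f-f^\star\|_q\lesssim\inf_{0<\sigma\le1/2}\Big\{b(\sigma)+\Big(\frac\lambda{n\sigma^3}\Big)^{1/(2+p)}\Big\}\quad\text{for each }0<q<2+p.$$

**Proof.** We work on $\Omega$. For $\sigma<1/n$, only narrow tests enter the definition of $\mathcal C_\sigma$, so this set contains $f^\circ$. Hence $\tilde f$ passes all narrow tests at level $\lambda$. The first assertion now follows as in Section 3.4.

Consider a wide test with $t\ge b(\sigma)$, and values $a,a'\in[-\frac12,\frac12]$ with $|a-a'|>9t$. Put $\xi=\operatorname{sgn}(a-a')$ and $s=a'+4t\xi-f^\star(x)$. Since $\kappa$ is odd,
$$\mathbb E[\chi_\theta(a,a',Y)\mid X=x]=\sigma^2\xi\,S_\sigma(s\mid x).$$
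Here $|s|\le1$, because $a'+4t\xi$ lies between $a$ and $a'$.

If $|a-f^\star(x)|\le t$, then $\xi s\le-4t$ and the expectation is negative. If $|a'-f^\star(x)|\le t$, then $\xi s\ge3t$ and the expectation is at least $3c_1\sigma^2t$. So the test is valid and has gain $c\sigma t$. We take $c$ small enough that $c\sigma t\le\ell(\sigma)^{-m-1}$ always holds.

Let $\sigma_*\le1/2$ be the largest dyadic number with $b(\sigma_*)\le V(\sigma_*)$. It exists because $V(\sigma)\to\infty$ as $\sigma\to0$. Since $b$ is nondecreasing and $V$ is decreasing, all tests that define $\mathcal C_{\sigma_*}$ are valid. Thus $f^\circ\in\mathcal C_{\sigma_*}$, and consequently $\tilde f\in\mathcal C_{\sigma_*}$.

Put $V_*=V(\sigma_*)\ge1/n$. We claim that for every dyadic $t\ge V_*$,
$$\rho_{\mathcal X}(|\tilde f-f^\star|>13t)\lesssim\Psi\big((V_*/t)^{2+p}\big).$$
For $t\ge1/8$ the left side vanishes, so let $t<1/8$. If $t\le\sigma_*$, apply Proposition 7 to the wide test with resolution $t$ and width $\sigma_*$. If $t>\sigma_*$, apply it to the narrow test, which has gain of order $t^2$ by (Q), and use $t^5\ge\sigma_*^3t^2$. This proves the claim. Integrating as in the proof of Theorem 9 gives $\|\tilde f-f^\star\|_q\lesssim V_*$.

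It remains to compare $V_*$ with the infimum. If $\sigma<2\sigma_*$, then $V_*\le3V(\sigma)$. If $2\sigma_*\le\sigma\le1/2$, the maximality of $\sigma_*$ gives
$$V_*\le3V(2\sigma_*)<3b(2\sigma_*)\le3b(\sigma).\qquad∎$$

Call the noise *$\beta$-smooth* if, with $k=\lceil\beta\rceil-1$, the $k$-th derivatives of the $\pi_x$ are $(\beta-k)$-Hölder uniformly in $x$. Say that $\kappa$ has *order $\bar\beta$* if $\int v\kappa(v)\,\mathrm dv>0$ and $\int v^j\kappa(v)\,\mathrm dv=0$ for all integers $2\le j<\bar\beta$. The sign window has order three. Suitable odd polynomials on $[-1,1]$ have any prescribed order.

**Corollary 11.** *Suppose that Assumptions 1 and 2 and condition (Q) hold, and that $\lambda\ge C_0\log(e/\delta)$. With probability at least $1-\delta$, we have*
$$\|\tilde f-f^\star\|_q\lesssim(\lambda/n)^{1/(r+p)}\quad\text{for each }0<q<2+p$$
*in each of the following cases.*

1. *The window has order $\bar\beta$, the noise is $\beta$-smooth for some unknown $\beta\in[2,\bar\beta]$, and $r=2+3/(\beta-1)$.*
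2. *The window is the sign window, every $\pi_x$ is symmetric, and $r=2$.*

**Proof.** In case 1, Taylor's formula gives
$$S_\sigma(s\mid x)=\sigma^{-1}\!\int\kappa(v)\pi_x(s-\sigma v)\,\mathrm dv=-\pi_x'(s)\int v\kappa(v)\,\mathrm dv+O(\sigma^{\beta-1}).$$
By (Q), $-\operatorname{sgn}(s)\pi_x'(s)\ge2c|s|$ on $[-1,1]$. So $b(\sigma)=C\sigma^{\beta-1}$ is a bias function. In Theorem 10, choose $\sigma$ with $\sigma^{\beta-1}=(\lambda/n)^{1/(r+p)}$. If this $\sigma$ exceeds $1/2$, the claim is trivial.

In case 2, $S_\sigma$ is odd, and for $0<s\le1$,
$$\sigma^2S_\sigma(s\mid x)=\int_0^\sigma\{\pi_x(s-u)-\pi_x(s+u)\}\,\mathrm du .$$
For $u\le s$, the integrand is at least $\pi_x(s-u)-\pi_x(s)\ge csu$. For $s<u\le1/2$, it equals $\pi_x(u-s)-\pi_x(u+s)\ge4csu$. Hence $S_\sigma(s\mid x)\ge cs/2$, and $b\equiv0$ is a bias function. Choose $\sigma=1/2$. ∎

## 4. Optimality of the Convergence Rates

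### 4.1 A Lower Bound for Every Hypothesis Space

Say that a set $\mathcal Q$ of densities with mode zero *admits index $r$* if it contains densities $\pi^{(s)}$, $|s|\le1$, whose Kullback–Leibler divergences satisfy
$$\mathrm{KL}\big(\pi^{(s)}(\cdot-s),\,\pi^{(0)}\big)\le C|s|^r .$$

**Lemma 12.** *For suitable values of the constants that define them, the following classes admit the stated index.*

1. *The densities satisfying Assumption 2 and (P$_\nu$) admit index $2\nu+1$.*
2. *For $\beta\ge2$, the $\beta$-smooth densities that satisfy all the noise hypotheses of FFS admit index $2+3/(\beta-1)$.*
3. *The standard normal density alone admits index $2$.*

**Proof.** Part 3 is immediate. In the other two parts we take $\pi^{(s)}(\cdot-s)$ proportional to $\pi^{(0)}e^{\phi_s}$, where the $\phi_s$ are uniformly bounded and $\phi_0=0$. The normalizing constants are then bounded above and below. Bounding the divergence by the $\chi^2$ divergence gives $\mathrm{KL}\le C\int\phi_s^2$.

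For part 1, let $\pi^{(0)}(y)\propto e^{-|y|^\nu}$ and $\phi_s(y)=|y|^\nu-|\Phi_s(y)|^\nu$. Here $\Phi_s$ is the continuous map that is the identity outside $[-2|s|,2|s|]$, vanishes at $s$, and is linear on the two remaining intervals. Its slopes lie in $[\frac23,2]$. For $0<u\le1$, it follows that
$$|\Phi_s(s\pm u)|\ge\tfrac23u,\qquad\tfrac43|\Phi_s(s\pm u)|\le|\Phi_s(s\pm2u)|\le4 .$$
Thus $\pi^{(s)}(u)\propto\exp(-|\Phi_s(s+u)|^\nu)$ satisfies Assumption 2 and (P$_\nu$) uniformly in $s$. Also, $\int\phi_s^2\le C|s|^{2\nu+1}$.

For part 2, let $\pi^{(0)}$ be standard normal. Fix a smooth, compactly supported $\zeta$ with $\zeta(u)=u$ on $[-1,1]$. Put
$$\phi_s(y)=s\tau\zeta(y/\tau),\qquad\tau=(1+2\|\zeta''\|_\infty)\,|s|^{1/(\beta-1)}.$$
The function $-y^2/2+\phi_s(y)$ has second derivative in $[-\frac32,-\frac12]$, and its first derivative vanishes at $y=s$. So the $\pi^{(s)}$ have mode zero, are uniformly strongly log-concave, and are uniformly bounded below on $[-1,1]$.

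Since $|s|\tau^{1-\beta}\le1$ and $\tau\le C$, the Hölder norms of order $\beta$ of the $\phi_s$ are uniformly bounded. The same then holds for the smooth densities $\pi^{(s)}$, and in particular their second derivatives are uniformly bounded. Finally, $\int\phi_s^2\le Cs^2\tau^3\le C|s|^{2+3/(\beta-1)}$. ∎

**Theorem 13.** *Let $\mathcal H$ satisfy Assumption 1. Suppose that $\sup_{\mathbf x}\log\mathcal N_{2,\mathbf x}(\mathcal H,\varepsilon)\ge A_0\varepsilon^{-p}$ for some $A_0>0$ and all small $\varepsilon$. Let $\mathcal Q$ admit index $r\ge1$. Then, for all large $n$ and every $0<t\le(\log n)^{-2/p}$, there is a marginal $\rho_{\mathcal X}$ such that*
$$\inf_{\bar f}\ \sup_{f^\star\in\mathcal H,\ \pi_x\in\mathcal Q}\ \mathbb P\Big(\rho_{\mathcal X}(|\bar f-f^\star|>t)\ge c\min\Big\{1,\frac1{nt^{r+p}}\Big\}\Big)\ge\frac12 .$$
*The infimum runs over all estimators. In particular, for every $q>0$, the minimax $L^q$ error is at least of order $n^{-1/(r+p)}$.*

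**Proof.** *Step 1: a local packing.* Put $a=A_04^{-p}/3$ and $r'=\max\{r,4\}$. By hypothesis, there are an empirical measure $\mu$ and a finite set $F\subset\mathcal H$ that is $4t$-separated in $L^2(\mu)$, with $\log|F|\ge3at^{-p}$.

Let $\varepsilon=C_3t$. For each $j\ge0$ with $2^j\varepsilon\le1$, take a $(2^j\varepsilon,2^{-j(r'+1)})$-net for $\mu$. Group together the functions that have the same representatives in all these nets. By Lemma 2, the logarithm of the number of groups is at most
$$C\varepsilon^{-p}\sum_{j\ge0}2^{-jp}(j+1)^{p+1}.$$
This is at most $at^{-p}$ when $C_3$ is large. Two functions in one group satisfy $\mu(|f-g|>2^{j+1}\varepsilon)\le2^{1-j(r'+1)}$ for all $j\ge0$, and hence $\|f-g\|_{L^{r'}(\mu)}\le Ct$. Keep only the largest group in $F$.

Next fix a point $x_0$, and keep a largest subset on which the values $f(x_0)$ differ by at most $n^{-1/r}$. This lowers $\log|F|$ by at most $\log(1+n^{1/r})$. For large $n$ the loss is at most $at^{-p}$, because $t^{-p}\ge\log^2n$. The remaining set, still called $F$, satisfies
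$$\log|F|\ge at^{-p},\qquad4t\le\|f-g\|_{L^2(\mu)}\le\|f-g\|_{L^{r'}(\mu)}\le Ct\quad(f\ne g).$$
The Paley–Zygmund inequality, applied to $|f-g|^2$, gives $\mu(|f-g|>2t)\ge c_2$ for a constant $c_2>0$.

*Step 2: the distributions.* Let $c_4$ be a small constant, and set
$$\alpha=\min\{1,c_4/(nt^{r+p})\},\qquad\rho_{\mathcal X}=\alpha\mu+(1-\alpha)\delta_{x_0}.$$
Fix $f_0\in F$. For $f\in F$, let $P_f$ be the law of $(X,Y)$ with $f^\star=f$ and $\pi_x=\pi^{(f(x)-f_0(x))}$. For small $c_4$ and large $n$,
$$\mathrm{KL}(P_f^n,P_{f_0}^n)\le Cn\|f-f_0\|_r^r\le C(n\alpha t^r+1)\le\tfrac14\log|F| .$$
By Fano's inequality, every rule for identifying $f$ errs with probability at least $1/2$ under some $P_f^n$.

*Step 3: conclusion.* Distinct $f,g\in F$ satisfy $\rho_{\mathcal X}(|f-g|>2t)\ge c_2\alpha$. So for any function $\bar f$, at most one $f\in F$ has $\rho_{\mathcal X}(|\bar f-f|>t)<c_2\alpha/2$. Selecting this $f$ when it exists is an identification rule, and the first assertion follows. The second is the case $t=n^{-1/(r+p)}$. ∎

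The proof applies equally to any prescribed measure $\mu$ for which the $L^2(\mu)$ entropy of $\mathcal H$ is at least $A_0\varepsilon^{-p}$. Taking $t=(c_4/n)^{1/(r+p)}$ gives $\alpha=1$, so the lower bound on the rate then holds for $\rho_{\mathcal X}=\mu$. This covers Hölder balls on a cube with the uniform marginal.

### 4.2 A General Picture

Table 2 collects the rates. For each space $\mathcal H$ in Theorem 13, every entry is the exact minimax order, provided that the constants of the noise class allow the corresponding densities of Lemma 12.

| noise class | index $r$ | squared $L^2$ error | attained by |
|---|---|---|---|
| unimodal with (P$_\nu$) | $2\nu+1$ | $n^{-2/(2\nu+1+p)}$ | $\hat f$ and $\tilde f$ |
| noise hypotheses of FFS, or unimodal with (Q) | $5$ | $n^{-2/(5+p)}$ | $\hat f$ and $\tilde f$ |
| unimodal with (Q), $\beta$-smooth | $2+\frac3{\beta-1}$ | $n^{-2/(2+p+3/(\beta-1))}$ | $\tilde f$, window of order at least $\beta$ |
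| unimodal with (Q), symmetric | $2$ | $n^{-2/(2+p)}$ | $\tilde f$, sign window |

*Table 2: Minimax rates of modal regression, for every $p>0$.*

With the sign window, the single estimator $\tilde f$ attains all four rows, the third for $2\le\beta\le3$. Formally setting $p=0$ in the first three rows recovers the rates without covariates quoted in Section 1.2.

For the first two rows, Theorem 13 says more. It matches (3.4), up to the logarithmic factor in $\Psi$, at each level $t\le(\log n)^{-2/p}$. At the largest of these levels it gives the lower bound $n^{-1/q}$, up to logarithms, for the $L^q$ error. Hence no estimator satisfies (3.5) for any $q>r+p$. For $q\ge r+p$, integrating (3.4) gives $\|\hat f-f^\star\|_q^q\lesssim(L/n)\log^{m+1}(en)$, so $\hat f$ is optimal there up to logarithms.

## 5. Conclusions

Boundedness and unimodality of the noise suffice to control the error of modal regression at every level, for any polynomial entropy exponent and without a bandwidth. For the noise classes in Table 2, the optimal rate is $n^{-1/(r+p)}$. The index $r$ describes how hard it is to detect a shift of the mode, and $p$ describes the hypothesis space.

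These results concern new estimators, and we make no claim about the exact rate of the kernel estimator of FFS. Our estimators search over finite nets and are not claimed to be computationally efficient. The level $\lambda$ of $\tilde f$ requires upper bounds on $A$ and $B$, whereas $\hat f$ requires neither. The exact logarithmic factors in (3.4), and in $L^q$ for $q\ge r+p$, remain open.
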